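# THE COMPLEXITY OF THE FM AND QUASI SLATER QUALIFICATIONS FOR SEMI-INFINITE PROGRAMMING WITH APPLICATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the Farkas-Minkowski (FM) qualification can be characterized by a checkable condition of Slater type. For consistent linear semi-infinite systems with rational polynomial coefficients over a Euclidean ball, we prove that deciding FM is in P for degree one, $\forall\mathbb R$-complete for degree two, and $\forall\exists\mathbb R$-complete from degree three on. For cubic systems, the hardness extends to every qualification which excludes duality gaps and holds whenever deleting redundant constraints yields the Slater condition. Hence, unless the real polynomial hierarchy collapses to its second level, no such qualification is expressed by an $\exists\forall$ sentence computable in polynomial time, as the Slater condition is. Over an interval we give an exact criterion of Slater type, while over a square the problem is coNP-hard. Applications to set containment, Lagrangian duality and linear images of moment cones are provided.

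**Key words.** Slater condition, FM qualification, semi-infinite programming, theory of the reals, set containment, Lagrangian duality.

**AMS subject classifications.** Primary, 90C34, 90C60; Secondary, 90C46, 14P10

## 1. Introduction

Let $I\subseteq\mathbb R^m$ be nonempty and compact, and let $a:I\to\mathbb R^n$ and $b:I\to\mathbb R$ be continuous. We consider the inequality system

$$f_t(x):=\langle a(t),x\rangle-b(t)\le0\quad\text{for each }t\in I,\tag{1.1}$$

and the program

$$\text{Minimize }\langle c,x\rangle\quad\text{subject to }f_t(x)\le0,\ t\in I.\tag{1.2}$$

The Farkas lemma and Lagrangian duality may fail when $I$ is infinite. They hold for all linear objectives exactly when the characteristic cone of (1.1) is closed. This is the Farkas-Minkowski (FM) qualification, which goes back to [5]; see also [7, 8].

Since closedness is hard to inspect, one looks for conditions that can be read from the data. Li, Zhao and Hu [13] asked when a convex system is FM. For compact index sets and upper semicontinuous data, they proved that the Slater condition is sufficient, and that so is a weaker one, the quasi Slater condition. Exact criteria are known for particular classes. For semidefinite systems, Pataki [19] found short certificates both for the presence and for the absence of uniform duality. For copositive systems, Kostyukova, Tchemisova and Dudina [11] gave a criterion consisting of finitely many cone inclusions. Liu and Pataki [14] characterized the closedness of linear images of general closed convex cones by facial reduction sequences. It is natural to ask how far this line can be carried: is there a condition of Slater type which is necessary as well as sufficient?

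For polynomial data the question can be made precise. The Slater condition says that there *exists* a point at which *all* constraints are strict. We say that a condition is *of Slater type* on a class of systems if it is expressed by an $\exists\forall$ sentence over the reals which can be computed in polynomial time from the data. This allows any polynomial number of auxiliary points, multipliers and subspaces. To exclude such conditions, NP-hardness or coNP-hardness is not enough. One needs hardness at the second level of the real polynomial hierarchy of [22].

Our main objective is to prove this hardness and to locate where it begins. For consistent systems with rational polynomial coefficients we obtain the following results.

| Index set | Degree | Deciding FM |
|---|---|---|
| ball | 1 | in P |
| ball | 2 | $\forall\mathbb R$-complete |
| ball | $\ge3$ | $\forall\exists\mathbb R$-complete |
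| box or simplex | 2 | $\Pi_2^p$-hard |
| box | $\ge4$ | $\forall\exists\mathbb R$-complete |
| interval | arbitrary | in $\exists\mathbb R\cap\forall\mathbb R$ |
| square | arbitrary | coNP-hard |

The lower bounds are not special to FM. Each reduction produces either a system which satisfies the Slater condition once redundant constraints are deleted, or a system which has an infinite duality gap and violates the Abadie qualification. They therefore apply to every qualification separating these two kinds of systems. In particular, on cubic systems over a ball none of these qualifications is of Slater type, unless $\forall\exists\mathbb R=\exists\forall\mathbb R$. The quasi Slater condition is itself $\forall\exists\mathbb R$-complete on that class. The second row of the table shows that Pataki's certificates, which concern quadratic *forms* on a ball, have no counterpart for quadratic *polynomials*, unless $\exists\mathbb R=\forall\mathbb R$.

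Related complexity results concern the attainment of optimal values [1], the Hausdorff distance of semialgebraic sets [10, 22], and the closedness of linear images of entropy cones, which is undecidable [6]. We know of no earlier completeness result for the FM qualification. Our proofs rest on the normal forms of Schaefer and Štefankovič [22]. The encoding of quartics by quadratic and cubic expressions on a ball follows Ben-Tal and Nemirovski [3] and Nesterov [17], and the polytope used for the square follows Pardalos and Vavasis [18] and Matsui [16]. Adding a penalty along an interior direction of a cone also occurs in [6].

Section 2 collects the notation and the results that we quote. Section 3 establishes the table. Section 4 treats set containment, duality and linear images of cones.

## 2. Notations and preliminary results

We write $\|\cdot\|$ for the Euclidean norm, $\operatorname{cone}Z$ for the convex cone generated by $Z$ and the origin, $Z^\circ$ for the polar cone, and $N_Z(x)$ for the normal cone. The solution set $A$ of (1.1) is assumed nonempty throughout. Put

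$$g(t):=(a(t),b(t)),\qquad e:=(0,1)\in\mathbb R^n\times\mathbb R,\qquad K:=\operatorname{cone}\,(g(I)\cup\{e\}).$$

The system is *FM* if $K$ is closed. It is well known (cf. [13, (3.10)]) that

$$\operatorname{cl}K=\{(u,\beta):\langle u,x\rangle\le\beta\text{ for all }x\in A\}.\tag{2.1}$$

The system is *homogeneous* if $b=0$; then $K=\operatorname{cone}a(I)\times\mathbb R_+$. The value of the Lagrangian dual of (1.2) is

$$v(D):=\sup_\lambda\inf_x\Big(\langle c,x\rangle+\sum_t\lambda_tf_t(x)\Big),$$

where $\lambda$ ranges over the nonnegative families of finite support.

Let $I(x):=\{t\in I:f_t(x)=0\}$. The *basic constraint qualification* (BCQ) holds at $x\in A$ if $N_A(x)=\operatorname{cone}a(I(x))$. The *Abadie qualification* holds at $x$ if $N_A(x)=\operatorname{cl}\operatorname{cone}a(I(x))$. The *Slater condition* holds if $\max_{t\in I}f_t(x_0)<0$ for some $x_0$. The *quasi Slater condition* holds if, for some $x_0$,

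$$\sup_{t\in I\setminus I(x_0)}f_t(x_0)<0\quad\text{and}\quad\operatorname{cone}a(I(x_0))\text{ is closed},$$

where $\sup\emptyset=-\infty$. Each of the last two conditions implies FM [13, Theorems 3.6 and 3.10]. We shall often use that a compact set contained in an open half-space through the origin generates a closed cone.

In decision problems, $a$ and $b$ are polynomials with rational coefficients. Coefficients are written in binary and exponents in unary. The number $n$ is part of the input, and so is $m$, except for the interval and the square. A *box* is $[-1,1]^m$ and a *ball* is the Euclidean unit ball. Rational affine changes of the index are made without comment.

The classes $\exists\mathbb R$, $\forall\mathbb R$, $\forall\exists\mathbb R$ and $\exists\forall\mathbb R$ consist of the problems which are polynomial-time many-one reducible to the truth of real sentences with the indicated quantifier blocks. Thus a condition is of Slater type exactly when it belongs to $\exists\forall\mathbb R$. The first lemma is contained in [22, Corollary 1.3].

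**LEMMA 2.1.** *Every problem in $\forall\exists\mathbb R$ reduces to the truth of sentences*

$$\forall u\in[-1,1]^p\ \ \exists y\in[-1,1]^{p'}\ \ \psi(u,y),\tag{2.2}$$

*where $\psi$ is built with $\wedge$ and $\vee$ from strict inequalities $\tau(u,y)>0$, each $\tau$ being an arithmetic term. For a problem in $\exists\mathbb R$, one may assume that $u$ does not occur in $\psi$.*

The second follows from the degree and bitsize bounds for quantifier elimination [2, Theorem 14.16] and from Cauchy's bound for roots.

**LEMMA 2.2.** *There is a polynomial $N(\cdot)$ such that the following holds for every prenex formula of length $\sigma$ with at most three quantifier blocks.*

(i) *It is equivalent to a quantifier-free formula whose polynomials have degree less than $2^{N(\sigma)}$.*

(ii) *If it has one free variable, then every positive boundary point of the set that it defines exceeds $2^{-2^{N(\sigma)}}$.*

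Note that $2^{-2^N}$ and $\rho^{2^N}$ can be defined by $N$ successive squarings, hence by formulas of length polynomial in $N$. The third lemma lists three known facts: the S-lemma [4], the Markov-Lukács theorem [24], and Ramana's exact alternative [20].

**LEMMA 2.3.** (i) *A quadratic polynomial is nonnegative on the ball if and only if it is a sum of squares of affine functions plus $\mu(1-\|t\|^2)$ for some $\mu\ge0$.*

(ii) *A polynomial of degree at most $2k$ is nonnegative on $[-1,1]$ if and only if it equals $\sigma_0+(1-t^2)\sigma_1$, with sums of squares $\sigma_0,\sigma_1$ of degrees at most $2k$ and $2k-2$.*

(iii) *A system of linear matrix inequalities with real data is infeasible if and only if a second such system is feasible. The second system can be written down in polynomial time, and its data are affine functions of those of the first.*

## 3. The complexity of the FM qualification

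We first describe the qualifications to which the lower bounds apply.

**DEFINITION 3.1.** *A homogeneous system (1.1) is said to be*

(a) *essentially Slater if, for some closed $J\subseteq I$, the subsystem indexed by $J$ has solution set $A$ and satisfies the Slater condition;*

(b) *defective if the Abadie qualification fails at some point of $A$, and there is an objective $c$ for which $x=0$ solves (1.2) while $v(D)=-\infty$.*

*A property of systems is admissible if every essentially Slater homogeneous system has it and no defective homogeneous system has it.*

**REMARK 3.1.** (a) An essentially Slater system is FM. Indeed, the characteristic cone of the subsystem is closed and is contained in $K$, and by (2.1) it equals $\operatorname{cl}K$. Moreover, FM implies the BCQ at every feasible point, and the BCQ at $0$ gives $v(D)=0$ whenever $0$ solves (1.2). Hence the following properties are admissible:

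- FM;
- the BCQ at $0$, and the BCQ at every feasible point;
- the Abadie qualification at every feasible point;
- the absence of a duality gap for every linear objective with finite optimal value.

(b) If a homogeneous system is FM, then $0$ is a quasi Slater point. So the quasi Slater condition is equivalent to FM for these systems, and it is admissible too.

All our reductions go through the next lemma.

**LEMMA 3.2.** *Consider a homogeneous system for which $L:=\operatorname{cl}\operatorname{cone}a(I)$ contains no line. Let $J\subseteq I$ be closed with $0\notin a(J)$, put $L_0:=\operatorname{cone}a(J)$, and suppose that*

$$a(t)\in L_0\quad\text{whenever }a(t)\text{ lies on an extreme ray of }L.\tag{3.1}$$

*Then the system is essentially Slater if $L_0=L$, and defective otherwise. Condition (3.1) holds, in particular, if $n\ge2$ and*

$$a=V+Pv_0,\qquad V(I)\subseteq L,\qquad P\ge0,\qquad v_0\in\operatorname{int}L,\qquad V(P^{-1}(0))\subseteq L_0.\tag{3.2}$$

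*Proof.* We have $A=L^\circ$. Since $L$ contains no line, there is $x_0$ with $\langle v,x_0\rangle<0$ for all $v\in L\setminus\{0\}$. Hence the subsystem indexed by $J$ satisfies the Slater condition, and $L_0$ is closed. If $L_0=L$, the solution set of this subsystem is $A$.

Suppose that $L_0\ne L$. The cone $L$ is the closed convex cone generated by its exposed rays [21, Corollary 18.7.1]. So there are $v\notin L_0$ and $\bar x\in A$ with

$$N_A(\bar x)=L\cap\bar x^\perp=\mathbb R_+v.$$

If $t\in I(\bar x)$, then $a(t)\in\mathbb R_+v$, and (3.1) forces $a(t)=0$. Thus the Abadie qualification fails at $\bar x$.

For $c:=-v$, the point $0$ solves (1.2). The Lagrangian is bounded below only if $v=\sum_t\lambda_ta(t)$. Pairing this equality with $\bar x$ shows that only indices in $I(\bar x)$ occur in the sum, so $v=0$, a contradiction. Hence $v(D)=-\infty$.

Finally, under (3.2), $a(t)\in\operatorname{int}L$ if $P(t)>0$, and $a(t)\in L_0$ if $P(t)=0$. This gives (3.1). □

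**LEMMA 3.3.** *For each problem in $\forall\exists\mathbb R$, one can compute from an instance, in polynomial time, a tuple $q$ of rational quadratic forms in $(\xi,\eta)\in\mathbb R^k\times\mathbb R^l$, with $k\ge2$, such that*

(a) *$q(\xi,\eta)=0$ implies $\|\eta\|^2=M\|\xi\|^2$, for a constant $M$ depending on the instance;*

(b) *the instance is positive if and only if for every $\xi$ there is $\eta$ with $q(\xi,\eta)=0$.*

*For a problem in $\exists\mathbb R$, one can also arrange that $q$ has only the trivial zero on negative instances.*

*Proof.* Start from (2.2), with $p\ge1$. Let $\gamma(u,y)$ be obtained from $\psi$ by replacing each inequality $\tau>0$ by $\tau$, each $\wedge$ by $\min$ and each $\vee$ by $\max$. The sentence is true if and only if

$$\mu:=\min_u\max_y\gamma(u,y)>0.$$

Replacing each $\tau>0$ in (2.2) by $\tau\ge\varepsilon$ gives a formula in $\varepsilon$ which defines $(-\infty,\mu]$. By Lemma 2.2(ii), $\mu>0$ if and only if $\mu\ge\delta:=2^{-2^N}$, with $N$ polynomially bounded.

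For a unit vector $\theta\in\mathbb R^{p+1}$, put $u_i(\theta):=\min\{1,2p\theta_i^2-1\}$ for $i\le p$. This map is even, and it sends the sphere onto $[-1,1]^p$. So the sentence is true if and only if, for every unit vector $\theta$,

$$\gamma(u(\theta),y)\ge\delta\quad\text{for some }y\in[-1,1]^{p'}.\tag{3.3}$$

Introduce a variable for each subterm, each minimum and maximum, and each squaring in the definition of $\delta$. Write an inequality $\alpha\ge\beta$ as $\alpha=\beta+\sigma^2$ with a new variable $\sigma$. Write $\zeta=\min\{\alpha,\beta\}$ as $(\zeta-\alpha)(\zeta-\beta)=0$, $\alpha\ge\zeta$, $\beta\ge\zeta$, and treat maxima likewise. Then (3.3) becomes the solvability in $z$ of equations of degree at most two in $(\theta,z)$.

A subterm of length $s$ is at most $2^{O(s)}$ in absolute value on the cube. Hence all solutions with $\|\theta\|=1$ satisfy $\|z\|^2\le M_0$, for an integer $M_0$ of polynomial bitsize. Add the equations $\|\theta\|^2=1$ and $\|z\|^2+z_0^2=M_0$.

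Now homogenize every equation to degree two with a variable $h$, and put $\xi:=h\theta$ and $\eta:=(h,hz,hz_0)$. The two added equations give $h^2=\|\xi\|^2$ and (a), with $M=1+M_0$. For $\xi\ne0$, the zeros of $q$ correspond to the solutions at $\theta=\pm\xi/\|\xi\|$, and (3.3) is the same for both signs. This proves (b). If $u$ does not occur in $\psi$, then (3.3) is independent of $\theta$, which gives the last assertion. □

**LEMMA 3.4.** *Given a rational quartic form $H(w)$, one can compute in polynomial time an integer $\kappa>0$ and a tuple $B$ of rational quadratic forms with*

$$\|B(w)\|^2=\|w\|^4-H(w)/\kappa.$$

*Proof.* Let $z$ be the vector of quadratic monomials in $w$. Then $\|w\|^4=z^TDz$, where $D$ is diagonal with entries $1$ and $2$, and $H=z^TGz$ with $G$ rational and symmetric. If $\kappa>\sum|G_{ij}|$, then $D-G/\kappa$ is positive definite. Gaussian elimination writes $z^T(D-G/\kappa)z$ as a positive rational combination of squares of rational quadratic forms. Finally, a positive rational $\alpha/\beta=\alpha\beta/\beta^2$ is a sum of polynomially many rational squares, by the binary expansion of $\alpha\beta$. □

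We can now prove the first main theorem.

**THEOREM 3.5.** *Every admissible property is $\forall\exists\mathbb R$-hard on each of the following classes:*

(a) *systems of degree at most four over a box;*

(b) *systems of degree at most three over a ball.*

*The systems produced by the reductions are homogeneous, and their solution set is always a cone of negative semidefinite matrices.*

*Proof.* Take $q$ from Lemma 3.3. The decision variable is a symmetric $k\times k$ matrix $X$, with the trace inner product. In both cases we put

$$a(t):=\xi\xi^T+P(t)\,\mathrm{Id},\qquad\text{that is,}\qquad f_t(X)=\xi^TX\xi+P(t)\operatorname{tr}X,$$

where $\xi$ is a block of coordinates of $t$ and $P\ge0$ on $I$. We shall check that $L$ is the positive semidefinite cone, that (3.2) holds with $V=\xi\xi^T$, and that

$$L_0=\operatorname{cone}\{\xi\xi^T:q(\xi,\eta)=0\text{ for some }\eta\}.\tag{3.4}$$

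Every nonzero $\xi\xi^T$ spans an extreme ray of $L$ and determines $\xi$ up to sign. So (3.4) and Lemma 3.3(b) show that $L_0=L$ exactly for positive instances, and Lemma 3.2 finishes the proof.

(a) Let $t=(\xi,\eta)\in[-1,1]^{k+l}$ and $P:=\|q\|^2$. All values of $a$ are positive semidefinite, and $\varepsilon^{-2}a(\varepsilon\xi,0)\to\xi\xi^T$ as $\varepsilon\to0$. Hence $L$ is the positive semidefinite cone. Let $J:=\{t:\|t\|=1,\ q(t)=0\}$. By Lemma 3.3(a), $\xi\ne0$ on $J$. Since $q$ is homogeneous, (3.4) and (3.2) hold.

(b) Let $w=(\xi,\eta,\nu)$, where $\nu$ is a new scalar variable on which $q$ does not depend. Apply Lemma 3.4 to $H=\|q\|^2$ and repeat each resulting form three times. This gives a tuple $B$ with

$$\|B(w)\|^2=3\|w\|^4-3\|q(w)\|^2/\kappa.$$

Let $t=(w,z)$ range over the unit ball, and put

$$P(w,z):=\tfrac23-\langle z,B(w)\rangle .$$

On the ball we have $\sqrt3\,\|z\|\|w\|^2\le\frac23$. Hence $P\ge0$, and $P(w,z)=0$ forces $w\ne0$ and $\|B(w)\|^2=3\|w\|^4$, so that $q(w)=0$.

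Conversely, if $\|w\|^2=\frac23$, then $\|B(w)/2\|^2\le\frac13$. So $(w,B(w)/2)$ lies in the ball, and

$$P\big(w,B(w)/2\big)=\frac{3\|q(w)\|^2}{2\kappa}.\tag{3.5}$$

Given $\xi$ and a small $\varepsilon$, choose $w_\varepsilon=(\varepsilon\xi,0,\nu_\varepsilon)$ with $\|w_\varepsilon\|^2=\frac23$. The right-hand side of (3.5) is then $O(\varepsilon^4)$, whence $\varepsilon^{-2}a(w_\varepsilon,B(w_\varepsilon)/2)\to\xi\xi^T$. Thus $L$ is again the positive semidefinite cone. Let

$$J:=\{(w,B(w)/2):\ \|w\|^2=\tfrac23,\ \nu=0,\ q(w)=0\}.$$

On $J$ we have $P=0$ by (3.5), and $\xi\neq0$ by Lemma 3.3(a). Every nontrivial zero $(\xi,\eta)$ of $q$ can be rescaled to give a point of $J$. Hence (3.4) and (3.2) hold. □

The matching upper bound needs an argument, because the statement that every point of $\operatorname{cl}K$ lies in $K$ has three quantifier blocks. We remove one block by exhausting the complement of $K$ with compact sets. The use of a Łojasiewicz exponent for this purpose is inspired by [22, Theorem 2.4].

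**THEOREM 3.6.** *Let $I$ be a compact set given by rational polynomial inequalities, and let $E\subseteq\mathbb R^{n+1}$ be a rational subspace. Then the problem of deciding whether $E\cap\operatorname{cl}K\subseteq K$ belongs to $\forall\exists\mathbb R$.*

*Proof.* For $\rho\in(0,1]$, put

$$K(\rho):=\Big\{\lambda_0e+\sum_{j=1}^{n+1}\lambda_jg(t_j):\ t_j\in I,\ 0\le\lambda_j\le1/\rho\Big\}.$$

These sets are compact, contain $0$, and increase as $\rho\downarrow0$. Their union is $K$ by Carathéodory's theorem. Let $\varphi_v(\rho):=\operatorname{dist}(v,K(\rho))^2$. The relation $y=\varphi_v(\rho)$ is defined by a formula of polynomial length with two blocks. Let $2^{N_1}$ be the degree bound given for it by Lemma 2.2(i).

Fix $v\notin K$ with $\|v\|\le1$, so that $0<\varphi_v\le1$. We claim that

$$\varphi_v(\rho)\ge\rho^{2^{N_1}}\quad\text{for all small }\rho>0.\tag{3.6}$$

The graph of $\varphi_v$ has empty interior. So each of its points is a zero of one of the polynomials of the quantifier-free description which remain nonzero after $v$ is substituted. By semialgebraicity, one of them, say $Q(\rho,y)$, vanishes on the graph for all small $\rho$. Since $\varphi_v>0$, we may divide $Q$ by a power of $y$ and assume that $Q(\rho,0)\not\equiv0$. Then, for small $\rho$ and suitable constants $c_1,c_2>0$,

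$$c_1\rho^{2^{N_1}-1}\le|Q(\rho,0)|=|Q(\rho,0)-Q(\rho,\varphi_v(\rho))|\le c_2\varphi_v(\rho).$$

This proves (3.6).

For $r\in(0,1]$, define

$$M(r):=\{v\in E:\ \|v\|\le1,\ \ \|v-w\|^2\ge\rho^{2^{N_1}}\text{ for all }\rho\in(0,r]\text{ and }w\in K(\rho)\}.$$

Membership in $M(r)$ is expressed by a universal formula of polynomial length. The sets $M(r)$ are compact, are disjoint from $K$, and increase as $r\downarrow0$. By (3.6), they exhaust the part of $E\setminus K$ in the unit ball. Therefore the inclusion fails if and only if

$$R:=\{r\in(0,1]:M(r)\cap\operatorname{cl}K\ne\emptyset\}$$

is nonempty.

The set $R$ is an initial segment of $(0,1]$, and it is defined by a formula of polynomial length with three blocks. By Lemma 2.2(ii), if it is nonempty then it contains $r_*:=2^{-2^{N_2}}$, with $N_2$ polynomially bounded. Since $M(r_*)$ is compact, the inclusion fails if and only if $\operatorname{dist}(M(r_*),K)=0$. Now consider the formula in $\varepsilon$

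$$\exists v\in M(r_*)\ \ \exists w\in K\ \ \ \|v-w\|\le\varepsilon.\tag{3.7}$$

It has polynomial length and prefix $\exists\forall$. If it defines a nonempty set, the boundary point of that set is $\operatorname{dist}(M(r_*),K)$. By Lemma 2.2(ii) again, this distance is zero if and only if (3.7) holds for $\varepsilon=2^{-2^{N_3}}$, with $N_3$ polynomially bounded. Thus the failure of the inclusion belongs to $\exists\forall\mathbb R$. □

**COROLLARY 3.7.** *On each class of Theorem 3.5, and for all higher degrees, the following are $\forall\exists\mathbb R$-complete: the FM qualification, the BCQ at a given rational feasible point, and the quasi Slater condition. Unless $\forall\exists\mathbb R=\exists\forall\mathbb R$, no admissible property is of Slater type on these classes.*

*Proof.* Hardness follows from Theorem 3.5 and Remark 3.1. For FM, apply Theorem 3.6 with $E=\mathbb R^{n+1}$. For the BCQ at $\bar x$, apply it with $E=\{(u,\langle u,\bar x\rangle):u\in\mathbb R^n\}$. Indeed, by (2.1) the first components of $E\cap\operatorname{cl}K$ form $N_A(\bar x)$, while those of $E\cap K$ form $\operatorname{cone}a(I(\bar x))$.

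At a quasi Slater point $x_0$, the set $I(x_0)$ is open and closed in the connected set $I$, so it is empty or equal to $I$. Hence the quasi Slater condition holds in exactly two cases:

- the Slater condition holds;
- the identity $b=\langle a,x_0\rangle$ has a solution $x_0$, and the system is FM.

The identity is a linear system in $x_0$. The Slater condition means that $0\notin\operatorname{conv}(g(I)\cup\{e\})$, which is in $\forall\mathbb R$ by Carathéodory's theorem. So the quasi Slater condition is in $\forall\exists\mathbb R$.

Finally, if an admissible property lies in $\exists\forall\mathbb R$, then $\forall\exists\mathbb R\subseteq\exists\forall\mathbb R$. Taking complements gives equality. □

We turn to lower degrees. The next lemma is a variant of results in [22, Section 2.2], and its proof uses the device of [22, Lemma 2.7]. We include it in order to have degree four.

**LEMMA 3.8.** *Deciding whether a rational quartic form is nonnegative is $\forall\mathbb R$-hard.*

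*Proof.* Given an instance of a problem in $\exists\mathbb R$, take $q$ from Lemma 3.3 and put $G(w):=\|q(w)\|^2+(\|w\|^2-1)^2$. The minimum of $G$ is attained. It is $0$ on positive instances. On negative instances it is positive, and by Lemma 2.2(ii) it exceeds $2^{-2^N}$, with $N$ polynomially bounded. With $y_0:=\frac14$, define

$$H(w,y,z):=G(w)+100\sum_{j=1}^N(y_j-y_{j-1}^2)^2+100\big(y_N^2+z^2-\tfrac14\big)^2-y_N^2.$$

On a positive instance the first three terms vanish simultaneously at some point, and there $H=-y_N^2<0$.

Conversely, suppose that $H<0$ at some point, and put $\varepsilon:=|y_N|/10>0$. The third term gives $|y_N|<1$, and the second gives $|y_j|\le y_{j-1}^2+\varepsilon$. Let $\beta_j:=\frac12\,2^{-2^j}$, so that $\beta_0=y_0$ and $\beta_j=2\beta_{j-1}^2$. Since $4\varepsilon^2\le\varepsilon$, induction yields $|y_j|\le\max\{2\varepsilon,\beta_j\}$. As $|y_N|>2\varepsilon$, we get $|y_N|\le\beta_N$. Hence $G(w)<y_N^2<2^{-2^N}$, and the instance is positive.

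So $H\ge0$ exactly on negative instances, and the same is true of its homogenization. □

**PROPOSITION 3.9.** *The FM qualification belongs to $\forall\mathbb R$ for systems of degree at most two over a ball, and for systems of arbitrary degree over an interval.*

*Proof.* Let $d$ be an even bound for the degree, with $d=2$ for the ball. Let $\mathcal N$ be the cone of polynomials of degree at most $d$ which are nonnegative on $I$. By Lemma 2.3(i) and (ii), $\mathcal N$ is an explicit linear image of a product of positive semidefinite cones of polynomial size.

The cone $\mathcal M$ generated by the evaluations at points of $I$ has a compact base, so it is closed and is the dual cone of $\mathcal N$. Hence $\mathcal M$ is defined by linear matrix inequalities. Moreover,

$$K=\{\Lambda(g)+\mu e:\Lambda\in\mathcal M,\ \mu\ge0\},\qquad K^\circ=\{y:\langle e,y\rangle\le0,\ -\langle g(\cdot),y\rangle\in\mathcal N\}.$$

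Now $v\in\operatorname{cl}K$ if and only if no $y\in K^\circ$ satisfies $\langle v,y\rangle=1$. So each of the statements $v\notin K$ and $v\in\operatorname{cl}K$ asserts that a system of linear matrix inequalities, with data affine in $v$, is infeasible. By Lemma 2.3(iii), both are expressed by existential formulas of polynomial length. Hence the existence of a point $v\in\operatorname{cl}K\setminus K$ is in $\exists\mathbb R$. □

Our second main theorem completes the classification for the ball.

**THEOREM 3.10.** *For consistent systems over a ball, deciding FM is in P for degree at most one, $\forall\mathbb R$-complete for degree two, and $\forall\exists\mathbb R$-complete for every degree at least three. In degree two, every admissible property is $\forall\mathbb R$-hard.*

*Proof.* The case of degree at least three is Corollary 3.7.

*Degree one.* Write $g(t)=g_0+Gt$, and let $\Omega:=g(I)$, an ellipsoid of dimension $\operatorname{rank}G$. By consistency, $-e\notin\operatorname{cl}K$. If $0\notin\Omega$, it follows that $0\notin\operatorname{conv}(\Omega\cup\{e\})$, so $K$ is closed. If $\operatorname{rank}G\le1$, or if $0$ is in the relative interior of $\Omega$, then $K$ is polyhedral.

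In the remaining case, $\operatorname{cone}\Omega$ consists of the origin and a relatively open half-space of $S:=\operatorname{span}\Omega$, and $\dim S\ge2$. If $e\in S$, then $e$ lies in this half-space, because $-e\notin\operatorname{cl}K$. Whether or not $e\in S$, we obtain $K\cap S=\operatorname{cone}\Omega$, which is not closed.

Thus FM fails exactly when $\operatorname{rank}G\ge2$ and the equation $Gt=-g_0$ has a least-norm solution of norm one. This can be tested in polynomial time.

*Degree two.* The upper bound is Proposition 3.9. For hardness, let $H$ be a quartic form, and take $B$ with values in $\mathbb R^s$ from Lemma 3.4. Then $H\ge0$ if and only if $\|B(w)\|\le\|w\|^2$ for all $w$. Put

$$I:=\{t=(\rho,\theta,w):(\rho-1)^2+\|\theta\|^2+\|w\|^2\le1\},\qquad\theta\in\mathbb R^s,$$

and let $a:=V_1+V_2$, where

$$V_1(\rho,\theta):=(\rho^2+\|\theta\|^2,\,2\rho\theta),\qquad V_2(w):=(\|w\|^2,\,B(w)).$$

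The first coordinate of $a(t)$ is $\|t\|^2$, and $\|a(t)\|=O(\|t\|^2)$. So $L$ contains no line. Every $t$ with $\rho>0$ has a positive multiple in $I$. Taking $\theta=0$ and letting $\rho\downarrow0$, we get $V_2(w)\in L$ for every $w$.

Let $J:=\{(1,\theta,0):\|\theta\|=1\}$. Then $L_0$ is the second-order cone $\{(v_0,v'):\|v'\|\le v_0\}$, and it contains all values of $V_1$. Hence $L_0=L$ if and only if $L_0$ contains all values of $V_2$, that is, if and only if $H\ge0$.

It remains to check (3.1). Suppose that $t\in I$ and that $a(t)\ne0$ lies on an extreme ray of $L$. Then $t\ne0$, so $\rho>0$ and $V_1(\rho,\theta)\ne0$. Both summands of $a(t)$ lie in $L$, so $a(t)$ is a positive multiple of $V_1(\rho,\theta)\in L_0$. Lemmas 3.2 and 3.8 now complete the proof. □

Over a box, systems of degree one are always FM, since $K$ is finitely generated. Degree two is already hard for the second level of the Boolean hierarchy.

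**THEOREM 3.11.** *Every admissible property is $\Pi_2^p$-hard for homogeneous systems whose coefficients are quadratic forms, over $[0,1]^m$ or over the standard simplex.*

*Proof.* Let $\phi$ be a 3-CNF formula in $k+l$ variables, with $k\ge1$ and truth values $\pm1$. Call $d\in\{\pm1\}^k$ *extendable* if it extends to a satisfying assignment. It is $\Pi_2^p$-complete to decide whether every $d$ is extendable [23].

The nonnegative index variables form two groups. The first consists of $s$, of $u_j,\bar u_j$ for $j\le k+l$, and of $z_C$ for each clause $C$. The second consists of $r$, $s'$, and $u_i',\bar u_i'$ for $i\le k$. Put

$$\delta_j:=u_j+\bar u_j-s,\qquad\delta_i':=u_i'+\bar u_i'-s',$$

and let $\ell_C$ be the sum of the variables $u_j$ or $\bar u_j$ representing the three literals of $C$. Define

$$P:=\sum_j(\delta_j^2+u_j\bar u_j)+\sum_C(\ell_C-s-z_C)^2+r^2+\sum_i\delta_i'^2,$$

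$$V:=\Big(s^2+rs'+P,\ \big((s-\delta_i)(u_i-\bar u_i)+r(u_i'-\bar u_i')\big)_{i\le k}\Big),$$

and $a:=V+Pv_0$ with $v_0:=(1,0)$. These are quadratic forms, so the box and the simplex generate the same cones, and we may rescale the index freely. We have

$$|(s-\delta_i)(u_i-\bar u_i)|\le|s^2-\delta_i^2|\le s^2+\delta_i^2,\qquad r|u_i'-\bar u_i'|\le r(s'+\delta_i')\le rs'+r^2+\delta_i'^2.$$

Hence $V$ and $a$ take values in the cone generated by $\{1\}\times[-1,1]^k$. This cone equals $L$. Indeed, set the first group to zero, take $s'=1$ and $\delta'=0$, and let $r\downarrow0$; then $a/r\to(1,u'-\bar u')$.

At a zero of $P$ we have $r=0$. If also $s=0$, then $V=0$. If $s>0$, then $(u-\bar u)/s$ is a satisfying assignment, and $V=s^2(1,d)$ with $d$ extendable. Every extendable $d$ arises in this way. Let $J$ contain one such zero for each extendable $d$. Then (3.2) holds, and $L_0=L$ if and only if every $d$ is extendable. Lemma 3.2 applies. □

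Finally, we bound the dimension of the index set instead of the degree. Over an interval there is an exact criterion. It says that, modulo implicit equalities and after cancelling a common factor, the Slater condition holds, and the finitely many constraints created by the cancellation belong to $K$. The cancellation is in the spirit of the immobility orders of [12].

**THEOREM 3.12.** *Let $I=[-1,1]$, and let the system be consistent with polynomial coefficients. It is FM if and only if there exist*

- *a point $x_0$ and a subspace $S\subseteq K$ orthogonal to $z_0:=(x_0,-1)$,*
- *a polynomial $\omega(t)=\pm\prod_{j=1}^r(t-\tau_j)$, with $r\ge0$ and $\tau_j\in I$, which is nonnegative on $I$,*
- *a polynomial map $h$, with either $h=0$ or $\langle h(t),z_0\rangle<0$ on $I$,*

*such that $g-\omega h$ takes values in $S$ and $h(\tau_j)\in K$ for each $j$. Consequently, over an interval FM belongs to $\exists\mathbb R\cap\forall\mathbb R$.*

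*Proof.* Suppose that such data exist. If $\omega(t)>0$, then $h(t)\in K$ because $S\subseteq K$. Thus $h(I)\subseteq K$, and

$$K=S+\operatorname{cone}\,(h(I)\cup\{e\}).$$

The functional $\langle\cdot,z_0\rangle$ vanishes on $S$. It is negative at $e$, and also on $h(I)$ unless $h=0$. So $K$ is closed modulo $S$, and hence closed.

Conversely, let $K$ be closed. Put $S:=K\cap(-K)$, and choose $x_0$ in the relative interior of $A$. Then $\langle\cdot,z_0\rangle\le0$ on $K$. If equality holds at $v=(u,\beta)\in K$, then $\langle u,x\rangle=\beta$ on all of $A$, so $-v\in K$ by (2.1). Hence $\langle\cdot,z_0\rangle$ vanishes on $S$ and is negative on $K\setminus S$.

Let $\pi$ be the orthogonal projection onto $S^\perp$, and note that $\pi g(t)\in K$ for $t\in I$. If $\pi g=0$, take $\omega=1$ and $h=0$. Otherwise, divide out common linear factors to write $\pi g=\omega h$, where $\omega$ has the stated product form and $h$ has no zero in $I$.

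If $\omega(t)\ne0$, then one of $\pm h(t)$ lies in $K$. Since $K$ is closed, this is true for every $t\in I$. As $h(t)\in S^\perp\setminus\{0\}$, the function $\langle h(\cdot),z_0\rangle$ has no zero in $I$. Changing the signs of $\omega$ and $h$ if necessary, we make it negative. Then $h(I)\subseteq K$, and $\omega\ge0$ on $I$ because $\omega h$ takes values in $K$.

The degrees of $\omega$ and $h$ are at most that of $g$, and $S$ is spanned by $n+1$ vectors. Membership in $K$ is existential by Carathéodory's theorem, and the sign conditions on $I$ are existential by Lemma 2.3(ii). Hence FM is in $\exists\mathbb R$. Proposition 3.9 gives the other half. □

No existential criterion is available in dimension two, unless $\mathrm{coNP}\subseteq\exists\mathbb R$.

**THEOREM 3.13.** *Every admissible property is coNP-hard for polynomial systems over a square.*

*Proof.* Let $\phi$ be a CNF formula in $k$ variables with three literals in each clause. Let $\Pi$ be the polytope of all $(x_i)_{i\le k}$, $(y_{ij})_{i<j}$ with coordinates in $[0,1]$ such that $y_{ij}\ge x_i+x_j-1$ and the literals ($x_i$ or $1-x_i$) of each clause sum to at least $1$. Put

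$$\ell_1:=\sum_i9^ix_i,\qquad\ell_2:=\sum_i9^{2i}x_i+2\sum_{i<j}9^{i+j}y_{ij},\qquad d_j:=x_j(1-x_j).$$

On $\Pi$ we have $x_ix_j-y_{ij}\le\min\{x_j,1-x_j\}\le2d_j$. Therefore

$$\ell_2-\ell_1^2\ \ge\ \sum_j9^{2j}d_j\Big(1-4\sum_{i<j}9^{i-j}\Big)\ \ge\ 40\max_jd_j.\tag{3.8}$$

A satisfying assignment, with $y_{ij}=x_ix_j$, gives a point of $\Pi$ at which $\ell_2=\ell_1^2$. If $\phi$ is unsatisfiable, every point of $\Pi$ has some $x_j\in[\frac13,\frac23]$, since otherwise rounding would satisfy $\phi$. Then (3.8) gives $\ell_2-\ell_1^2>1$. With $R:=\sum_i9^i$, it follows that $\phi$ is unsatisfiable if and only if the affine functions

$$\gamma(s):=2Rs\,\ell_1-R^2s^2+1-\ell_2,\qquad s\in[0,1],$$

are all nonpositive on $\Pi$.

Identify affine functions with their coefficient vectors in $\mathbb R^n$, and write the inequalities of $\Pi$ as $p_1\le0,\dots,p_N\le0$. By (3.8), all the $p_j$ and all the $\gamma(s)$ are negative at the point with every coordinate $\frac12$. So together they generate a closed cone $L$ containing no line.

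The cone $L_0:=\operatorname{cone}\{p_j\}$ spans $\mathbb R^n$ and contains the constant $-1$. Hence $v_0:=\sum_jp_j$ is interior to it, and by the Farkas lemma $L_0=L$ if and only if $\phi$ is unsatisfiable.

Put $\chi(r):=\prod_{j=1}^N(r-j/N)^2$ and $\chi_j(r):=\chi(r)/(r-j/N)^2$. On $[0,1]^2$ define

$$a(r,s):=r^2\sum_j\chi_j(r)\,p_j+r\chi(r)\,\gamma(s)+r^2\chi(r)\,v_0.$$

All values of $a$ lie in $L$. The vector $a(j/N,s)$ is a positive multiple of $p_j$, and $a(r,s)/r\to\chi(0)\gamma(s)$ as $r\downarrow0$. So $\operatorname{cl}\operatorname{cone}a(I)=L$. Condition (3.2) holds with $P=r^2\chi(r)$ and $J=\{(j/N,0):1\le j\le N\}$, and Lemma 3.2 applies. □

**REMARK 3.2.** Theorems 3.11 and 3.13 are lower bounds only. We have not determined the exact complexity of FM for degrees two and three over a box, or for systems over a square.

We close the section with an illustration of Theorem 3.12.

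**EXAMPLE 3.1.** Let $n=1$ and $I=[-1,1]$. The systems

$$t^2\big((1+t^2)x-1\big)\le0\qquad\text{and}\qquad t^2\big((2-t^2)x-1\big)\le0$$

both have solution set $(-\infty,\frac12]$, and neither satisfies the quasi Slater condition. Take $S=\{0\}$, $x_0=0$ and $\omega=t^2$. In the first system $h(0)=(1,1)=\frac12g(1)+\frac12e\in K$, so the system is FM. In the second, $h(0)=(2,1)\in\operatorname{cl}K\setminus K$, so it is not.

## 4. Applications

### 4.1. Set containment characterization

Dual characterizations of set containment were given in [15, 9] and [13, Section 4.1]. They state that *for each* constraint of the outer set *there exist* suitable multipliers. We show that, even under the Slater condition, this order of quantifiers cannot be reversed unless $\forall\exists\mathbb R=\exists\forall\mathbb R$.

**THEOREM 4.1.** *Let $A_1$ and $A_2$ be the solution sets of two systems (1.1) of degree at most four over boxes, both satisfying the Slater condition. Deciding whether $A_1\subseteq A_2$ is $\forall\exists\mathbb R$-complete.*

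*Proof.* The inclusion says that for every $x$ and every constraint of $A_2$, either $x$ satisfies that constraint or there is a constraint of $A_1$ which $x$ violates. This is a $\forall\exists$ sentence.

For hardness, take $q$ from Lemma 3.3. For $t=(\xi,\eta)$, put $P(t):=\|q(t)\|^2+(\|t\|^2-1)^2$. In the space of symmetric $k\times k$ matrices, define

$$A_1:=\{X:\xi^TX\xi\le P(t)\text{ for all }t\in[-1,1]^{k+l}\},$$

$$A_2:=\{X:\xi^TX\xi\le(\|\xi\|^2-1)^2\text{ for all }\xi\in[-1,1]^k\}.$$

The set $A_2$ is the negative semidefinite cone. By Lemma 3.3(a), $\xi\ne0$ on the compact set $Z:=P^{-1}(0)$. Hence $-\mathrm{Id}$ is a Slater point of both systems.

On a positive instance, every direction $\xi$ occurs in $Z$, so $A_1\subseteq A_2$. On a negative instance, some unit vector $\xi_0$ is parallel to no $\xi$ occurring in $Z$. By compactness, there is $\beta\in(0,1)$ such that $X_0:=\xi_0\xi_0^T-\beta\,\mathrm{Id}$ satisfies $\xi^TX_0\xi<0$ on an open neighborhood of $Z$. Outside this neighborhood, $P$ is bounded below by a positive constant. Therefore $\varepsilon X_0\in A_1\setminus A_2$ for small $\varepsilon>0$. □

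### 4.2. Lagrangian duality and linear images of cones

We say that (1.1) has *uniform duality* if, for every $c$ such that (1.2) has a finite value, $v(D)$ equals this value and is attained [7].

**COROLLARY 4.2.** *For consistent systems over a ball, deciding uniform duality is in P for degree one, $\forall\mathbb R$-complete for degree two, and $\forall\exists\mathbb R$-complete for degree at least three. The two hardness results remain valid if attainment is not required.*

*Proof.* By (2.1), the inequality $\langle c,x\rangle\ge\alpha$ holds on $A$ if and only if $(-c,-\alpha)\in\operatorname{cl}K$. It is certified by Lagrange multipliers if and only if $(-c,-\alpha)\in K$. Hence uniform duality is equivalent to FM, and Theorem 3.10 applies. The last assertion follows from Remark 3.1(a) and Theorems 3.5 and 3.10. □

For a homogeneous system of degree $d$, the cone $\operatorname{cone}a(I)$ is the image of the degree-$d$ moment cone of $I$ under the linear map formed by the coefficients of $a$. Every rational linear map arises in this way. For quadratic forms on the simplex, the corresponding cone is the completely positive cone. Theorems 3.10 and 3.11 therefore give our last result.

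**COROLLARY 4.3.** *Deciding whether the image of a cone under a given rational linear map is closed is*

(i) *$\forall\mathbb R$-complete for the degree-two moment cones of balls;*

(ii) *$\forall\exists\mathbb R$-complete for the degree-three moment cones of balls;*

(iii) *$\Pi_2^p$-hard for the completely positive cones.*

By Lemma 2.3(i), the cones in (i) are positive semidefinite cones cut by a single half-space. For the positive semidefinite cones themselves, both closedness and its failure have short certificates [19].
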